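# A Derivative-free Analysis of Leave-one-out Cross Validation for Non-differentiable Penalties in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Auddy, Rahnama Rad and Maleki showed that leave-one-out cross-validation (LO) estimates the out-of-sample risk with mean squared error $O(1/n)$ when the sample size $n$ and the dimension $p$ are proportional, even if the penalty is non-differentiable and the parameter is constrained. We give a short, self-contained proof that uses only function values. One comparison of objective values controls both the size of the estimator and its response to a new observation. The convexity of the error function converts these two bounds into stability of the prediction error, and a known covariance identity finishes the proof. Because nothing is differentiated, the result also covers non-differentiable losses.

## 1. Introduction

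### 1.1 Main goal

Leave-one-out cross-validation is a standard way to estimate how well a regularized model predicts. For the generalized LASSO, the nuclear norm and other non-smooth penalties with a ridge component, its accuracy in high dimensions was established by Zou et al. (2024, Theorem 2.1). Their proof rests on ten lemmas, several of which serve to make calculus available in a non-smooth, constrained problem.

Our goal is to prove the same theorem from two elementary lemmas. We show that crude bounds on the values of the losses already give the rate $1/n$, so that the non-smoothness and the constraint need no special treatment.

### 1.2 Problem statement and related work

Let $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $i=0,1,\dots,n$, be independent and identically distributed. The training set is $\mathcal D=\{(y_i,\mathbf x_i)\}_{i=1}^n$, and observation $0$ is a test point. Given a loss $\ell$ and an error function $\phi$, write
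$$\ell_i(\boldsymbol\beta)=\ell(y_i,\mathbf x_i^\top\boldsymbol\beta),\qquad \phi_i(\boldsymbol\beta)=\phi(y_i,\mathbf x_i^\top\boldsymbol\beta).$$
Fix a regularizer $r$, a weight $\lambda>0$ and a constraint set $\boldsymbol\Theta$. For every $S\subseteq[n]=\{1,\dots,n\}$, including the empty set, define
$$h_S(\boldsymbol\beta)=\sum_{j\in S}\ell_j(\boldsymbol\beta)+\lambda r(\boldsymbol\beta),\qquad \hat{\boldsymbol\beta}_S=\operatorname*{argmin}_{\boldsymbol\beta\in\boldsymbol\Theta}h_S(\boldsymbol\beta).$$
The choices $S=[n]$, $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$ give the estimators $\hat{\boldsymbol\beta}$, $\hat{\boldsymbol\beta}_{/i}$ and $\hat{\boldsymbol\beta}_{/ij}$. The out-of-sample risk and its leave-one-out estimate are
$$\mathrm{OO}=\mathbb E[\phi_0(\hat{\boldsymbol\beta})\mid\mathcal D],\qquad \mathrm{LO}=\frac1n\sum_{i=1}^n\phi_i(\hat{\boldsymbol\beta}_{/i}).$$

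Burman (1989) analyzed $\mathrm{LO}-\mathrm{OO}$ for fixed $p$. Rahnama Rad et al. (2020) treated the proportional regime for smooth, unconstrained problems. Zou et al. (2024) removed these two restrictions by smoothing the penalty, linearizing the projection onto $\boldsymbol\Theta$, and passing to a limit. The outcome is the bound
$$\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{/i}\|\le \frac{|\dot\ell(y_i,\mathbf x_i^\top\hat{\boldsymbol\beta}_{/i})|\,\|\mathbf x_i\|}{\min\{2\lambda\eta,1\}},\tag{1}$$
where $\eta$ is the ridge weight and $\dot\ell$ is the derivative of $\ell$ in its second argument. More recently, Zou et al. (2026) developed a stability theory for $k$-fold cross-validation. Its application to regularized estimators assumes second derivatives and carries logarithmic factors.

A bound of the form (1) also follows directly from strong convexity, by the method of Bousquet and Elisseeff (2002). Even with that shortcut, this route has two costs:

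1. The size of the estimator and its movement are bounded by separate arguments. The second requires moments of $\dot\ell$ and of $\|\mathbf x_i\|$.
2. The change in $\phi$ is expanded by the mean value theorem. This produces a product of dependent factors, which must be separated and bounded individually.

Our proof removes both. Its tools are classical. Lemma 1 is the objective comparison of Bousquet and Elisseeff (2002), stopped before any Lipschitz property is invoked. Inequality (2) comes from the textbook proof that convex functions are locally Lipschitz (Rockafellar, 1970, Theorem 10.4). Our contribution is to show that these two facts alone give the required stability.

The passage from stability to mean squared error is known, and we include its proof. The decomposition (3) is that of Rahnama Rad et al. (2020). The covariance identity (5) is due to Kumar et al. (2013), and its deletion form appears in Zou et al. (2026, Section 2.3) and Pintelas (2026, Proposition 1).

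### 1.3 Notations

The Euclidean norm is $\|\cdot\|$, and $\sigma_{\max}$ and $\sigma_{\min}$ denote extreme singular values. The training set without observation $i$ is $\mathcal D_{/i}$. The risk of a fixed vector is $R(\boldsymbol\beta)=\mathbb E\phi_0(\boldsymbol\beta)$, so that $\mathrm{OO}=R(\hat{\boldsymbol\beta})$.

### 1.4 Organization of the paper

Section 2 gives the assumptions and the theorem. Section 3 introduces the two techniques and proves the theorem, and Section 4 concludes. Appendix A explains a necessary normalization, and Appendix B proves the two lemmas.

## 2. Main result

### 2.1 Assumptions

- **A1.** The set $\boldsymbol\Theta\subseteq\mathbb R^p$ is non-empty, closed and convex.
- **A2.** $n/p\le\gamma_0$.
- **A3.** $\mathbf x_i\sim N(0,\boldsymbol\Sigma)$ with $\sigma_{\max}(\boldsymbol\Sigma)\le C_X/p$.
- **A4.** $r(\boldsymbol\beta)=(1-\eta)r_0(\boldsymbol\beta)+\eta\|\boldsymbol\beta\|^2$ for some $\eta\in(0,1)$ and some continuous convex function $r_0\ge0$ on $\boldsymbol\Theta$.
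- **A5.** The measurable functions $\ell(y,z)$ and $\phi(y,z)$ are convex in $z$, and for some $C,s>0$,
$$0\le\ell(y,z),\ \phi(y,z)\le C(1+|y|^s+|z|^s)\quad\text{for all }y,z.$$
In addition, $\mathbb E|y_i|^m\le C_Y(m)<\infty$ for every $m>0$.

### 2.2 Discussion of assumptions

Each assumption is implied by the one with the same label in Zou et al. (2024). That paper further requires that

- $n$ and $p$ be large, with $n/p=\gamma_0$;
- $\sigma_{\min}(\boldsymbol\Sigma)\ge c_X/p$;
- $r_0$ be Lipschitz;
- $\ell$ and $\phi$ have continuous derivatives of polynomial growth.

Under A1–A5, each $h_S$ is continuous and strictly convex on $\boldsymbol\Theta$, and $h_S(\boldsymbol\beta)\ge\lambda\eta\|\boldsymbol\beta\|^2$. Hence $\hat{\boldsymbol\beta}_S$ exists and is unique. It is a function of the observations indexed by $S$. In particular $\hat{\boldsymbol\beta}_\emptyset$, the minimizer of $r$ over $\boldsymbol\Theta$, is deterministic. We fix a number $\rho\ge0$ with
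$$\|\hat{\boldsymbol\beta}_\emptyset\|\le\rho\sqrt p .$$

In the proof of their Lemma 6, Zou et al. (2024) set $C=1$ and tacitly use $\mathbf 0\in\boldsymbol\Theta$ and $r_0(\mathbf 0)=0$. This is the case $C=1$, $\rho=0$. We keep both parameters visible, since no bound can be uniform in either of them (Appendix A).

### 2.3 Main theorem

**Theorem 2.1.** *If A1–A5 hold, then*
$$\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le\frac{C_v}{n},$$
*where $C_v$ depends only on $\gamma_0,\lambda,\eta,s,C_X,C_Y(\cdot)$ and the normalizations $C,\rho$.*

**Remark 2.1.** Taking $C=1$ and $\rho=0$ gives Theorem 2.1 of Zou et al. (2024), with the same list of parameters in the constant.

**Remark 2.2.** The theorem allows the hinge, absolute and quantile losses, both as $\ell$ and as $\phi$.

**Remark 2.3.** The proof uses A3 only through the bounds $\mathbb E|\mathbf x_i^\top\mathbf v|^q\le\kappa_q(\|\mathbf v\|/\sqrt p)^q$ for fixed $\mathbf v$ and $q\ge1$. The theorem therefore holds for any design satisfying these bounds, with the constants $\kappa_q$ in place of $C_X$.

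## 3. Proofs

### 3.1 Main challenges and techniques

The main task is to show that one extra training point changes the error at a test point by only $O(p^{-1/2})$ in root mean square. We use two deterministic inequalities.

**1. Comparison of objective values.** New observations can move the estimator only as far as their losses at the old estimator allow.

**Lemma 1.** *Under A1, A4 and A5, for all $S\subseteq T\subseteq[n]$,*
$$\|\hat{\boldsymbol\beta}_T-\hat{\boldsymbol\beta}_S\|^2\le\frac{2}{\lambda\eta}\sum_{j\in T\setminus S}\ell_j(\hat{\boldsymbol\beta}_S).$$

The proof is in Appendix B.1. We use the lemma twice. With $S=\emptyset$, it shows that every estimator has norm of order at most $\sqrt p$. With $|T\setminus S|=1$, it shows that one observation moves the estimator by a distance of order at most $1$.

**2. Extrapolation.** Let $f\ge0$ be convex on $\mathbb R^p$, and let $t\ge1$. For all $\mathbf a,\mathbf b\in\mathbb R^p$,
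$$|f(\mathbf b)-f(\mathbf a)|\le\frac{f(\mathbf a+t(\mathbf b-\mathbf a))+f(\mathbf b+t(\mathbf a-\mathbf b))}{t}.\tag{2}$$
Indeed, put $\mathbf c=\mathbf a+t(\mathbf b-\mathbf a)$. Then $\mathbf b=(1-1/t)\mathbf a+\mathbf c/t$, so $f(\mathbf b)\le f(\mathbf a)+f(\mathbf c)/t$. Exchanging $\mathbf a$ and $\mathbf b$ gives the other direction.

We will take $t=\sqrt p$. A step of order $1$, stretched by this factor, ends at a vector whose norm is still of order $\sqrt p$. The test error of such a vector is of order $1$, so the right side of (2) is of order $p^{-1/2}$. The next lemma makes this precise.

**Lemma 2.** *Under A1–A5 there is a constant $K$, depending only on the parameters in Theorem 2.1, such that for every $S\subseteq[n]$:*

*(a)* $\ \mathbb E\,\phi_0(\hat{\boldsymbol\beta}_S)^2\le K$;

*(b)* $\ \mathbb E\big(\phi_0(\hat{\boldsymbol\beta}_{S\cup\{j\}})-\phi_0(\hat{\boldsymbol\beta}_S)\big)^2\le K/p$ *for every* $j\in[n]\setminus S$.

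The proof is in Appendix B.2.

### 3.2 Proof of Theorem 2.1

Set $G_i=\phi_i(\hat{\boldsymbol\beta}_{/i})-R(\hat{\boldsymbol\beta}_{/i})$. Then $\mathrm{LO}-\mathrm{OO}=V_1+V_2$, where
$$V_1=\frac1n\sum_{i=1}^nG_i,\qquad V_2=\frac1n\sum_{i=1}^n\mathbb E\big[\phi_0(\hat{\boldsymbol\beta}_{/i})-\phi_0(\hat{\boldsymbol\beta})\mid\mathcal D\big].\tag{3}$$
Jensen's inequality and Lemma 2(b) give $\mathbb EV_2^2\le K/p$.

To bound $V_1$, let $G_{ij}=\phi_i(\hat{\boldsymbol\beta}_{/ij})-R(\hat{\boldsymbol\beta}_{/ij})$ for $i\ne j$. The variables $G_i$ and $G_{ij}$ are obtained by centering $\phi_i(\hat{\boldsymbol\beta}_{/i})$ and $\phi_i(\hat{\boldsymbol\beta}_{/ij})$ conditionally on $\mathcal D_{/i}$. Centering does not increase second moments, and observations $i$ and $0$ have the same law given $\mathcal D_{/i}$. Lemma 2 therefore yields
$$\mathbb EG_i^2\le K,\qquad \mathbb E(G_i-G_{ij})^2\le K/p.\tag{4}$$

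Since $G_{ji}$ is a function of $\mathcal D_{/i}$, the centering also gives $\mathbb E[G_iG_{ji}]=\mathbb E[G_{ij}G_{ji}]=0$. Exchanging $i$ and $j$ gives $\mathbb E[G_{ij}G_j]=0$. Hence
$$\mathbb E[G_iG_j]=\mathbb E\big[(G_i-G_{ij})(G_j-G_{ji})\big],\tag{5}$$
which is at most $K/p$ by (4) and the Cauchy–Schwarz inequality. Expanding the square gives $\mathbb EV_1^2\le K/n+K/p$. By A2,
$$\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le2\mathbb EV_1^2+2\mathbb EV_2^2\le\frac{2K}n+\frac{4K}p\le\frac{(2+4\gamma_0)K}{n}.\qquad\blacksquare$$

## 4. Conclusion

We have reproved the $O(1/n)$ bound of Zou et al. (2024) from convexity, non-negativity and polynomial growth. In the proportional regime it is enough that one observation moves the estimator by a distance of order one, and a comparison of objective values shows this for any convex constraint and any penalty satisfying A4. The proof needs no smoothing, projection, optimality condition or mean value expansion, and the differentiability and Lipschitz assumptions of the original theorem can be dropped.

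## Appendix A. Discussion of the normalization

This appendix is not used in the proof. Multiplying $\phi$ by a constant multiplies $\mathrm{LO}-\mathrm{OO}$ by the same constant, so $C_v$ must depend on $C$. The following example shows that it must also depend on $\rho$.

**Example A.1.** Let $\boldsymbol\Sigma=\mathbf I_p/p$, $y_i=0$, $r_0=0$ and $\ell(y,z)=\phi(y,z)=(y-z)^2/2$. Let $\boldsymbol\Theta=\{\boldsymbol\beta^*\}$ with $\|\boldsymbol\beta^*\|=\rho\sqrt p$. The assumptions of Zou et al. (2024) hold with constants that do not involve $\rho$. Every estimator equals $\boldsymbol\beta^*$, so LO is the average of $n$ independent copies of $\rho^2Z^2/2$ with $Z\sim N(0,1)$, and OO is their mean. Thus
$$\mathbb E(\mathrm{LO}-\mathrm{OO})^2=\frac{\rho^4}{2n}.$$
For fixed $\rho>0$, this also shows that the rate $1/n$ is attained.

Bounding $\rho$ is easy in practice. For any $\boldsymbol\beta\in\boldsymbol\Theta$ we have $\eta\|\hat{\boldsymbol\beta}_\emptyset\|^2\le r(\hat{\boldsymbol\beta}_\emptyset)\le r(\boldsymbol\beta)$. Hence one can take $\rho=O(1)$ whenever some feasible vector, such as the true parameter, has penalty $O(p)$.

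## Appendix B. Detailed proofs

### B.1 Proof of Lemma 1

The midpoint $\mathbf m$ of $\hat{\boldsymbol\beta}_S$ and $\hat{\boldsymbol\beta}_T$ lies in $\boldsymbol\Theta$. The function $h_T-\lambda\eta\|\cdot\|^2$ is convex, so the parallelogram law gives
$$h_T(\hat{\boldsymbol\beta}_T)\le h_T(\mathbf m)\le\frac{h_T(\hat{\boldsymbol\beta}_S)+h_T(\hat{\boldsymbol\beta}_T)}2-\frac{\lambda\eta}4\|\hat{\boldsymbol\beta}_T-\hat{\boldsymbol\beta}_S\|^2.$$
Since $\ell\ge0$, we also have $h_T(\hat{\boldsymbol\beta}_T)\ge h_S(\hat{\boldsymbol\beta}_T)\ge h_S(\hat{\boldsymbol\beta}_S)$. Therefore
$$\frac{\lambda\eta}2\|\hat{\boldsymbol\beta}_T-\hat{\boldsymbol\beta}_S\|^2\le h_T(\hat{\boldsymbol\beta}_S)-h_T(\hat{\boldsymbol\beta}_T)\le h_T(\hat{\boldsymbol\beta}_S)-h_S(\hat{\boldsymbol\beta}_S)=\sum_{j\in T\setminus S}\ell_j(\hat{\boldsymbol\beta}_S).\qquad\blacksquare$$

### B.2 Proof of Lemma 2

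For a random scalar or vector $U$, write $U=O_L(a)$ if $(\mathbb E\|U\|^q)^{1/q}\le K_q\,a$ for every $q\ge1$. Here $K_q$ may depend only on $q$ and the parameters in Theorem 2.1, and not on $n,p,S$ or $j$. Such bounds add, by Minkowski's inequality. Also, $U=O_L(a)$ implies $\|U\|^u=O_L(a^u)$ for each fixed $u>0$.

We use the following fact three times:
$$\mathbf v=O_L(\sqrt p)\ \text{ and }\ \mathbf v\text{ independent of }(y_k,\mathbf x_k)\quad\Longrightarrow\quad \ell_k(\mathbf v),\ \phi_k(\mathbf v)=O_L(1).\tag{6}$$
To prove it, note that given $\mathbf v$, the variable $\mathbf x_k^\top\mathbf v$ is centered Gaussian with variance at most $C_X\|\mathbf v\|^2/p$. Hence $\mathbf x_k^\top\mathbf v=O_L(1)$. Since also $y_k=O_L(1)$, the growth bound in A5 gives (6).

**(a)** Apply Lemma 1 to $\emptyset\subseteq S$, and (6) to the deterministic vector $\hat{\boldsymbol\beta}_\emptyset$:
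$$\|\hat{\boldsymbol\beta}_S-\hat{\boldsymbol\beta}_\emptyset\|^2\le\frac2{\lambda\eta}\sum_{k=1}^n\ell_k(\hat{\boldsymbol\beta}_\emptyset)=O_L(n).$$
Since $n\le\gamma_0p$, it follows that $\hat{\boldsymbol\beta}_S=O_L(\sqrt p)$ for every $S$. By (6),
$$\phi_0(\hat{\boldsymbol\beta}_S)=O_L(1)\qquad\text{and}\qquad\ell_j(\hat{\boldsymbol\beta}_S)=O_L(1)\quad\text{for }j\notin S.\tag{7}$$
The first bound, with $q=2$, is (a).

**(b)** Put $\mathbf a=\hat{\boldsymbol\beta}_S$ and $\mathbf b=\hat{\boldsymbol\beta}_{S\cup\{j\}}$. Lemma 1 and (7) give $\mathbf b-\mathbf a=O_L(1)$. The vectors
$$\mathbf c=\mathbf a+\sqrt p\,(\mathbf b-\mathbf a),\qquad\mathbf c'=\mathbf b+\sqrt p\,(\mathbf a-\mathbf b)$$
are therefore $O_L(\sqrt p)$, and they are independent of $(y_0,\mathbf x_0)$. They may lie outside $\boldsymbol\Theta$, but $\phi_0$ is convex and non-negative on all of $\mathbb R^p$. By (2) with $t=\sqrt p$, and then (6),
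$$|\phi_0(\mathbf b)-\phi_0(\mathbf a)|\le\frac{\phi_0(\mathbf c)+\phi_0(\mathbf c')}{\sqrt p}=O_L(p^{-1/2}).$$
Taking $q=2$ proves (b). $\blacksquare$
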